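\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newcommand{\Z}{\boldsymbol{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{The Minimax Rate for Estimating the Broad-Sense Heritability of a Disease under Epistasis of Fixed Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The heritability of a disease is defined through an unobserved liability. Standard estimators treat the genetic part of the liability as normal, which can fail under epistasis. We let the genetic part be any sum of interactions of a fixed order $d\ge2$ among $p$ loci, subject only to a bound on its second moment. The genotypes form a Markov chain with unknown transition probabilities bounded away from zero. The environmental part has a known symmetric analytic distribution, such as the normal or the logistic. We prove that the minimax mean squared error for broad-sense heritability from $n$ unrelated individuals is of exact order $\min\{1,\,1/n+p^d/n^2\}$, on both the liability scale and the observed scale. In this model heritability is therefore uniformly consistently estimable exactly when $n\gg p^{d/2}$, whereas nontrivial prediction needs $n\gtrsim p^d$ in the worst case. The estimator is an explicit $U$-statistic of high order, and we do not claim that it is fast to compute.
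\end{abstract}

\section{Introduction}

Broad-sense heritability is the share of phenotypic variance due to all genetic effects, dominance and epistasis included. For a disease it is defined through the liability threshold model \citep{dl}. An individual with genotypes $\Z=(Z_1,\dots,Z_p)$ has disease status
\begin{equation}\label{eq:model}
Y=1\{g(\Z)+\epsilon>0\},
\end{equation}
where the environmental term $\epsilon$ is independent of $\Z$. The broad-sense heritabilities on the liability scale and on the observed scale are
\begin{equation}\label{eq:H}
H^2=\frac{\Var[g(\Z)]}{\Var[g(\Z)]+\Var[\epsilon]},\qquad H_o^2=\frac{\Var[\E(Y\mid\Z)]}{\Var[Y]}.
\end{equation}
Interactions are one proposed explanation for the missing heritability of common diseases \citep{zuk}. It is therefore of interest to know how many unrelated individuals are needed to measure these two quantities.

Most of the existing theory concerns additive effects. For a quantitative trait with Gaussian covariates of known covariance, the optimal mean squared error is of order $1/n+p/n^2$ \citep{dicker,vg}. For diseases, \citet{lee}, \citet{golan} and \citet{bonnet} pass from the observed scale to the liability scale in additive random-effects models. With fixed effects, \citet{kv} estimate the error of the best classifier in a logistic model with isotropic Gaussian covariates from $O(\sqrt p)$ observations, and they ask about richer model classes. \citet{clm} estimate the signal strength of a generalized linear model when $p$ is proportional to $n$. They allow non-Gaussian covariates under conditions on the coefficients. All of these results for binary outcomes use the exact or approximate normality of $g(\Z)$.

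Less is known about nonlinear genetic effects. \citet{bley} estimate the broad-sense heritability of a continuous trait from a kernel ridge regression fit. They bound the estimator from above and below, find that a polynomial kernel performs best, and leave the removal of its bias as an open question. Removing bias is delicate, because interactions of order $d$ have about $p^d$ coefficients and $n$ is usually much smaller. The general theory of smooth functionals \citep{kz} requires the dimension to be below the sample size. Detection is possible with less data: \citet{de} detect the truncation of a known product distribution by a polynomial of degree $d$ from $O(p^{d/2})$ observations, using a kernel $U$-statistic. Such a statistic measures the variance of the projection of $Y$ onto polynomials. The usual conversion of this number to $H^2$ needs normality, and under epistasis $g(\Z)$ can be far from normal even when all effects are small. The function $(\Z^T\boldsymbol\beta)^2$ simulated by \citet{bley} is an example.

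In this paper we show that normality of $g(\Z)$ is unnecessary. Suppose that $g$ has a fixed interaction order $d\ge2$ and a bounded second moment, that $\Z$ is an unknown Markov chain with transition probabilities bounded below, and that $\epsilon$ has a known symmetric analytic law. Then the minimax mean squared error for both quantities in \eqref{eq:H} is of order
\[
\min\Big\{1,\ \frac1n+\frac{p^d}{n^2}\Big\},
\]
with no logarithmic factor. To our knowledge, even consistency was not previously known in this model when $n=o(p^d)$.

We approximate the target by a polynomial and estimate that polynomial without bias, a strategy used by \citet{lns}, \citet{cl} and \citet{kv}. Two new ingredients make it work here. The first approximates a nonlinear function of $g(\Z)$ by a polynomial of polylogarithmic degree in $g$ and its iterated martingale square functions. The second is a Schatten norm inequality that controls the variance when such polynomials are composed.

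Section 2 constructs the estimator and bounds its risk. Section 3 gives the matching lower bound and two further impossibility results. Section 4 discusses limitations, and the appendix contains all proofs.

\textit{Notations}: For the law $P$ of $\Z$, $\norm{\cdot}_q$ is the $L^q(P)$ norm and $\norm\cdot=\norm\cdot_2$. The Euclidean norm is $|\cdot|$. For a linear map $A$, we write $\norm A_{op}$ and $\norm A_F$ for the operator and Frobenius norms, and $\norm A_{(4)}=\norm{AA^*}_F^{1/2}$ for the Schatten $4$-norm. Positive constants $c,C$ may change from line to line. They depend only on the fixed quantities $d,s,\pi_0,B,b,\psi,\varphi$ introduced below, and never on $n,p,P$ or $g$. The same applies to the meaning of ``small enough''.

\section{Methodology}

Let $(Y_i,\Z_i)$, $i=1,\dots,n$, be i.i.d.\ from \eqref{eq:model}, with $Z_j\in\{0,\dots,s\}$, $s\ge1$ and $p\ge d$. A SNP has $s=2$. Let $V=V_d$ be the linear span of all functions of at most $d$ loci. It contains the reproducing kernel Hilbert space of the polynomial kernel of degree $d$, and its dimension is $D=\sum_{k\le d}\binom pk s^k\asymp p^d$. We impose three conditions.

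\begin{itemize}
\item[(C1)] \textbf{(Markov Linkage Disequilibrium)} With $Z_0=0$, the sequence $Z_0,\dots,Z_p$ is a Markov chain. Its transition probabilities $P_j(a'\mid a)=\PP(Z_j=a'\mid Z_{j-1}=a)$ are at least $\pi_0>0$.
\item[(C2)] \textbf{(Epistasis of Order $d$)} $g\in V$ and $\norm g\le B$.
\item[(C3)] \textbf{(Known Environmental Law)} $\epsilon$ is symmetric with finite variance. Its distribution function $\psi$ is known, satisfies $\psi'>0$ on $\R$, and has a bounded holomorphic extension to a strip around $\R$.
\end{itemize}

Condition (C1) includes independent common SNPs in Hardy--Weinberg equilibrium. Condition (C2) allows any mixture of large and small effects. The normal and logistic laws satisfy (C3), and under (C3) the genetic risk is $\E(Y\mid\Z)=\psi(g(\Z))$. The estimator may use $d,s,\pi_0,B$ and $\psi$, but not $P$.

Call a real function $\varphi$ \emph{admissible} if it is $t$, or $t^2$, or has a bounded holomorphic extension to a strip around $\R$. In each case $\varphi''$ is bounded on $\R$. We estimate
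\[
\tau(g)=\E_P[\varphi(g(\Z))].
\]
The choices $\varphi(t)=t,t^2$ give $H^2$, and the choices $\varphi=\psi,\psi^2$ give $H_o^2$. We first treat $P$ as known and remove this assumption at the end.

For a function $h$ of the genotypes, put $h_j(z_1,\dots,z_j)=\E[h(\Z)\mid Z_1=z_1,\dots,Z_j=z_j]$ and
\[
\partial_{j,a}h(z)=h_j(z_1,\dots,z_{j-1},a)-h_j(z_1,\dots,z_{j-1},0),\qquad \nabla h=(\partial_{j,a}h)_{j\le p,\ 1\le a\le s}.
\]
Applying $\nabla$ coordinatewise defines $\nabla^kh$, with $\nabla^0h=h$. The tails of $h(\Z)$ can be heavy. However, each $|\nabla^kh|$ is sub-Gaussian on the event that the next one is bounded.

\begin{prop}\label{p:tail}
Under (C1), let $u\in V$, $R_k=|\nabla^ku(\Z)|$ and $r_0=\pi_0^{-d}\norm u$. Then $R_d\le r_0$, and for $k<d$ and $t,y>0$,
\begin{equation}\label{eq:tail}
\PP(R_k>r_0+t,\ R_{k+1}\le y)\le2e^{-t^2/(4y^2)}.
\end{equation}
Consequently, for $x\ge1$, $q\ge2$ and $k\le d$,
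\begin{equation}\label{eq:mom}
\PP\big(\max_kR_k>(3x)^dr_0\big)\le2de^{-x^2},\qquad \norm{R_k}_q\le Cq^{d/2}\norm u.
\end{equation}
\end{prop}

Give $V$ the $L^2(P)$ inner product. Let $\Pi$ be the orthogonal projection onto $V$ and $K_P$ the reproducing kernel of $V$. The random elements $X_i=Y_iK_P(\Z_i,\cdot)$ satisfy $\ip{X_i,h}=Y_ih(\Z_i)$. Their covariance operator is thus at most $I$, and their mean is $\M(g)$, where
\[
\M(u)=\Pi[\psi(u)].
\]
This map has a stable inverse. Write $\beta=\sup\psi'$.

\begin{prop}\label{p:inv}
Under (C1) and (C3), for each $b\ge1$ there is a constant $\kappa>0$ such that
\[
\kappa I\preceq\M'(u)\preceq\beta I,\qquad \norm{\M''(u)[h,h']}\le C\norm h\norm{h'}\qquad(\norm u\le2b).
\]
If $\norm g\le b$, $m\in V$ and $\norm{m-\M(g)}<\kappa$, then $m=\M(u)$ for a unique $u\in V$, and $\norm{u-g}\le\norm{m-\M(g)}/\kappa$.
\end{prop}

The sample mean of the $X_i$ cannot be plugged into $\M^{-1}$, since its error is of order $\sqrt{D/n}$, which may diverge. We instead approximate $\tau\circ\M^{-1}$ by a polynomial, and use the following norm to control the variance of its unbiased estimator. A polynomial map $U$ between finite-dimensional Hilbert spaces has a unique expansion $U(x)=\sum_kU_kx^{\otimes k}$, with each $U_k$ linear and invariant under permutations of the factors. Set
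\[
\tn U=\sum_{k\ge0}\norm{U_k}_{(4)}.
\]
For a constant map this is the usual norm. For a real-valued map, $\norm{U_k}_{(4)}=\norm{U_k}_F$. For a linear operator $S$ we have $\tn{SU}\le\norm S_{op}\tn U$.

\begin{prop}\label{p:prod}
Under (C1), let $U^1,\dots,U^{2r}$ be $V$-valued polynomial maps with a common domain, let $0\le k_1,\dots,k_r\le d$, and let $\phi$ be a function of the genotypes. Define an $L^2(P)$-valued map by
\[
W(x)=\phi\prod_{i=1}^r\big(\nabla^{k_i}U^{2i-1}(x)\cdot\nabla^{k_i}U^{2i}(x)\big),
\]
where products and dot products are pointwise in the genotype. Then $\tn W\le(Cr^d)^r\norm\phi_4\prod_{l=1}^{2r}\tn{U^l}$.
\end{prop}

Next we approximate $\varphi(u)$. Polynomials in $u(\Z)$ alone are unsuitable, since even the cube of a normal variable is not determined by its moments \citep{berg}. We therefore multiply by polynomial cutoffs in $|\nabla u|^2,\dots,|\nabla^{d-1}u|^2$. Smooth cutoffs based on successive derivatives of a Gaussian polynomial were used by \citet{kane} and \citet{km} to build pseudorandom generators. Here the cutoffs must themselves be polynomial in $u$.

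\begin{prop}\label{p:approx}
Under (C1), let $\varphi$ be admissible, $b\ge1$, and $\delta>0$ small enough. There are a number $J\le\log^C(1/\delta)$ and a polynomial map $Q_\varphi:V\to L^2(P)$ of degree at most $J$ such that, whenever $\norm u\le b$:
\begin{itemize}
\item[(i)] $\norm{Q_\varphi(u)-\varphi(u)}\le\delta$;
\item[(ii)] the symmetric multilinear maps $Q_r$ defined by $Q_\varphi(u+h)=\sum_rQ_r(h,\dots,h)$ satisfy
\[
\tn{Q_r(U^1,\dots,U^r)}\le J^r\prod_{l=1}^r\tn{U^l}
\]
for all $r\ge1$ and all $V$-valued polynomial maps $U^l$ with a common domain.
\end{itemize}
\end{prop}

Running Newton's method for the equation $\M(u)=m$, with $\Pi Q_\psi$ in place of $\M$, produces the polynomial that we need. For a polynomial $F:V\to\R$, write $F(m+h)=\sum_kF_k^mh^{\otimes k}$ with $F_k^m$ symmetric.

\begin{prop}\label{p:newton}
Under (C1) and (C3), let $\varphi$ be admissible, $b\ge1$, and $\delta>0$ small enough. Put $L=\exp\{C(\log\log(1/\delta))^2\}$. There is a polynomial $F:V\to\R$ of degree at most $L$ such that, for every $g\in V$ with $\norm g\le b$ and $m=\M(g)$,
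\[
|F(m)-\tau(g)|\le\delta,\qquad \norm{F_k^mA^{\otimes k}}_F\le\big(L\norm A_{(4)}\big)^k
\]
for all $k\ge1$ and all linear maps $A$ from a Euclidean space into $V$.
\end{prop}

Note that $L$ grows more slowly than any power of $1/\delta$. The unbiased estimator of $F(m)$ is
\begin{equation}\label{eq:U}
\hat F=\sum_{k=0}^{\deg F}\binom nk^{-1}\sum_{i_1<\dots<i_k}F_k^0(X_{i_1}\otimes\dots\otimes X_{i_k}).
\end{equation}

\begin{prop}\label{p:var}
Under (C1) and (C3), let $X_1,\dots,X_n$ be any i.i.d.\ elements of $V$ with mean $\M(g)$, where $\norm g\le b-1$, and covariance at most $2I$. Suppose that $\delta=\sqrt D/n$ is small enough, and take $F$ from Proposition \ref{p:newton}. Then $\deg F\le n$ and
\[
\E(\hat F-\tau(g))^2\le C\Big(\frac1n+\frac D{n^2}\Big).
\]
\end{prop}

It remains to estimate $P$. Let $\hat P$ be the Markov law with the empirical transition frequencies. If one of these is undefined or below $\pi_0/2$, let $\hat P$ be uniform instead.

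\begin{prop}\label{p:law}
Under (C1), let $\hat P$ be computed from $n$ genotype vectors. There is a function $\Delta\ge0$ of these vectors, with $\E\Delta^4\le Cp^2/n^2$, such that $\norm{\hat P/P-1}\le C\Delta$ on $\{\Delta\le c\}$. Moreover, for every nonrandom function $f$,
\[
\E\big[(\E_{\hat P}f-\E_Pf)^2\,1\{\Delta\le c\}\big]\le C\norm f^2\Big(\frac1n+\frac{p^2}{n^2}\Big).
\]
\end{prop}

The final estimator $\hat\tau$ is defined as follows. Compute $\hat P$ from the first half of the sample. Evaluate \eqref{eq:U} on the second half, with $\hat P$ and $\pi_0/2$ in place of $P$ and $\pi_0$, with $b=2B+2$, and with $\delta$ as in Proposition \ref{p:var}. Truncate the result to a fixed bounded interval containing all possible values of $\tau(g)$. If $\delta$ is not small enough, set $\hat\tau=0$.

\begin{theorem}\label{t:upper}
Under (C1)--(C3) with $d\ge2$, for every admissible $\varphi$,
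\[
\E(\hat\tau-\tau(g))^2\le C\min\Big\{1,\ \frac1n+\frac{p^d}{n^2}\Big\}.
\]
There are estimators of $H^2$ and $H_o^2$ that satisfy the same bound. If $P$ is known, these conclusions also hold for $d=1$, using $P$ in place of $\hat P$.
\end{theorem}

The theorem covers more than heritability. For example, $\varphi=\psi^2$ gives the probability that two identical twins with independent environments are both affected. This probability is estimated at the stated rate without observing any relatives.

\section{Lower Bounds}

\begin{theorem}\label{t:minimax}
Fix $d\ge2$, $s\ge1$, $0<\pi_0\le1/(s+1)$, $B>0$ and $\psi$ satisfying (C3). For all $n\ge1$ and $p\ge d$,
\[
\inf_{\hat H^2}\ \sup_{P,g}\ \E(\hat H^2-H^2)^2\asymp\min\Big\{1,\ \frac1n+\frac{p^d}{n^2}\Big\},
\]
where the supremum is over (C1) and (C2). The lower bound holds for each single known $P$. The same statements hold for $H_o^2$. They also hold when the data are $n$ cases and $n$ controls and the prevalence $\E Y$ is known.
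\end{theorem}

Hence uniform consistency is possible exactly when $n/p^{d/2}\to\infty$, and the parametric rate is attainable exactly when $n\gtrsim p^d$. Between these sample sizes, in the worst case, no fitted predictor has appreciable correlation with the disease. This includes kernel ridge regression with any kernel and penalty.

\begin{prop}\label{p:pred}
Fix $P$ satisfying (C1) and $\psi$ satisfying (C3). For every predictor $\hat f$ computed from $n$ i.i.d.\ observations, there is a $g$ satisfying (C2), with $H^2\ge c$, for which the squared correlation of $\hat f(\Z)$ and $Y$ in a new individual has expectation at most $Cn/p^d$.
\end{prop}

Finally, knowledge of the environmental law cannot be dropped. Let $\Phi$ be the standard normal distribution function.

\begin{prop}\label{p:link}
Let the loci be independent SNPs in Hardy--Weinberg equilibrium with allele frequency $1/2$, and let $B=2$. For each $0<\gamma<d$ there is a distribution function $\psi_1$ with the regularity in (C3) such that, if $n\le p^\gamma$,
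\[
\liminf_{p\to\infty}\ \inf_{\hat H_o^2}\ \sup_{\psi\in\{\Phi,\psi_1\}}\ \sup_{g\in V,\ \norm g\le B}\E(\hat H_o^2-H_o^2)^2>0.
\]
\end{prop}

\section{Discussion}

Under (C1)--(C3) with $d\ge2$, the broad-sense heritability of a disease has the same minimax rate as the explained variance of a Gaussian linear model with $p^d$ covariates and known covariance. Thresholding the liability, the non-normality of the genetic value, and the unknown Markov dependence affect only the constants. For pairwise interactions, $n\gg p$ individuals are necessary and sufficient for consistency.

The result identifies the statistical limit rather than a practical procedure. The constants are large, the order of the $U$-statistic grows with the accuracy, and we have not carried out numerical experiments. Condition (C1) excludes rare variants, perfect linkage and long-range population structure, and the order $d$ is taken as given. A fast estimator with the same rate, and a treatment of more general genotype distributions, remain open.

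\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{p:tail}}
\begin{proof}
Suppose that $h$ depends only on a set $S$ of loci. If $S\subset\{1,\dots,j-1\}$, then $\partial_{j,a}h=0$. Otherwise, by the Markov property, $h_j$ depends only on locus $j$ and on the at most $|S|-1$ loci of $S$ before $j$. Hence $\partial_{j,a}$ maps $V_k$ into $V_{k-1}$, and $R_d$ is constant.

For a vector-valued function $f$, the martingale differences are
\[
f_j-f_{j-1}=\sum_{a=1}^s\big(1\{Z_j=a\}-P_j(a\mid Z_{j-1})\big)\partial_{j,a}f.
\]
Put $v_j^2=\sum_a|\partial_{j,a}f|^2$. This is a function of $Z_1,\dots,Z_{j-1}$, and $\sum_jv_j^2=|\nabla f|^2$. By Cauchy--Schwarz, $|f_j-f_{j-1}|^2\le2v_j^2$. Writing a variance as half the mean squared difference of two independent copies gives
\[
\E\big[|f_j-f_{j-1}|^2\mid Z_1,\dots,Z_{j-1}\big]\ge\pi_0^2v_j^2.
\]
Thus $\E|\nabla f|^2\le\pi_0^{-2}\E|f|^2$, and $\norm{R_k}\le r_0$ for all $k\le d$. In particular $R_d\le r_0$.

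We now use the hyperbolic cosine method of \citet{pinelis}. Let $\xi$ be a centered random vector with $|\xi|\le v$, and let $x$ be fixed. Then $|x+\xi|^2\le|x|^2+v^2+2x\cdot\xi$, and $x\cdot\xi$ is centered with values in $[-|x|v,|x|v]$. Since $y\mapsto\cosh(\lambda\sqrt y)$ is increasing and convex,
\[
\E\cosh(\lambda|x+\xi|)\le\cosh(\lambda|x|)\cosh(\lambda v)\le\cosh(\lambda|x|)e^{\lambda^2v^2/2}.
\]
Applying this conditionally at each locus yields $\E[\cosh(\lambda|f-\E f|)e^{-\lambda^2|\nabla f|^2}]\le1$. Take $f=\nabla^ku$, for which $|\E f|\le r_0$, and $\lambda=t/(2y^2)$. This gives \eqref{eq:tail}.

Finally apply \eqref{eq:tail} with $y=(3x)^{d-k-1}r_0$ and $t=2xy$ for $k=d-1,\dots,0$. A union bound gives the first part of \eqref{eq:mom}, and integration gives the second.
\end{proof}

\subsection{Proof of Proposition \ref{p:inv}}
\begin{proof}
We have $\ip{\M'(u)h,h'}=\E[\psi'(u)hh']$ and $\M''(u)[h,h']=\Pi[\psi''(u)hh']$. The upper bounds follow, because $\norm h_4\le C\norm h$ by \eqref{eq:mom}. If $\norm h=1$ and $\norm u\le2b$, then $\E[h^21\{|u|>t\}]\le2b\norm h_4^2/t\le1/2$ for a large constant $t$. So $\kappa=\frac12\min_{|x|\le t}\psi'(x)$ gives the lower bound.

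Let $\Psi'=\psi$, and minimize the strictly convex function $\E\Psi(u)-\ip{m,u}$ over $\norm{u-g}\le1$. On the boundary, its outward derivative is
\[
\ip{\M(u)-m,u-g}\ge\kappa-\norm{m-\M(g)}>0.
\]
The minimizer is therefore interior and solves $\M(u)=m$. Strict convexity gives uniqueness. The distance bound follows from $\ip{\M(u)-\M(g),u-g}\ge\kappa\norm{u-g}^2$.
\end{proof}

\subsection{Proof of Proposition \ref{p:prod}}
\begin{proof}
Expand each $U^l$ into homogeneous parts. Symmetrization is composition with an orthogonal projection, so it does not increase $\norm\cdot_{(4)}$. It therefore suffices to take linear maps $A_l:E_l\to V$ and to bound the linear map $T:\bigotimes_lE_l\to L^2(P)$ given by
\[
T(x_1\otimes\dots\otimes x_{2r})=\phi\prod_{i=1}^r\big(\nabla^{k_i}A_{2i-1}x_{2i-1}\cdot\nabla^{k_i}A_{2i}x_{2i}\big).
\]
Write $\nabla_z^k$ for the linear map $h\mapsto\nabla^kh(z)$ on $V$. For $l\in\{2i-1,2i\}$, define the matrix $M_l(z,z')=\nabla_z^{k_i}A_lA_l^*(\nabla_{z'}^{k_i})^*$. Summing over orthonormal bases of the $E_l$ shows that $TT^*$ is the integral operator with kernel
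\[
\phi(z)\phi(z')\prod_{i=1}^r\ip{M_{2i-1}(z,z'),M_{2i}(z,z')}_F.
\]
The Frobenius norm of $TT^*$ is the $L^2(P\times P)$ norm of this kernel. By H\"older's inequality,
\begin{equation}\label{eq:holder}
\norm T_{(4)}^2\le\norm\phi_4^2\prod_{l=1}^{2r}\big\|\,\norm{M_l}_F\big\|_{L^{8r}(P\times P)}.
\end{equation}
Let $S$ be any linear map into $V$, and let $e$ range over an orthonormal basis of its domain. For $q\ge2$, the triangle inequality in $L^{q/2}$ and \eqref{eq:mom} give
\[
\big\|\,\norm{\nabla_{\Z}^kS}_F\big\|_q^2\le\sum_e\big\|\,|\nabla^kSe|\,\big\|_q^2\le Cq^d\norm S_F^2.
\]
Apply this in $z$ with $S=A_lA_l^*(\nabla_{z'}^{k_i})^*$, and then in $z'$ with $S=A_lA_l^*$. The $l$th factor of \eqref{eq:holder} is then at most $Cr^d\norm{A_lA_l^*}_F=Cr^d\norm{A_l}_{(4)}^2$. Taking square roots completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{p:approx}}
\begin{proof}
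For $\varphi(t)=t$ or $t^2$, take $Q_\varphi=\varphi$ and use Proposition \ref{p:prod}. Otherwise rescale so that $|\varphi|\le1$ on its strip. We use three classical facts \citep[see][]{devore,tref}.
\begin{itemize}
\item[(a)] Suppose a function is holomorphic and bounded by $1$ inside the ellipse with foci $\pm T$ and semiaxis sum $\varrho T$. Then its Chebyshev truncation of degree $N$ has error at most $2\varrho^{-N}/(\varrho-1)$ on $[-T,T]$.
\item[(b)] On an interval of length at least $2$, a polynomial $\zeta$ of degree at most $N$ satisfies $\sup|\zeta'|\le N^2\sup|\zeta|$.
\item[(c)] For such a polynomial, $|\zeta(t)|\le(2|t|/T)^N\sup_{[-T,T]}|\zeta|$ when $|t|>T$.
\end{itemize}

\emph{Construction.} Let $\ell=\lceil C\log^d(1/\delta)\rceil$. For $0\le k<d$, put
\[
\ell_k=\ell^{10^k},\qquad T_k=\ell_k^6,\qquad N_k=\ell_k^9.
\]
With $\sigma(x)=1/(1+e^{-x})$, define the even function
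\[
\chi_k(t)=\sigma\big(\ell_k(3\ell/2-t)\big)\,\sigma\big(\ell_k(3\ell/2+t)\big).
\]
It is holomorphic and bounded by $1$ for $|\mathrm{Im}\,t|\le1/\ell_k$. On the real line, it is within $2e^{-\ell_k}$ of $1$ for $|t|\le\ell$, and at most $e^{-\ell_k}$ for $|t|\ge2\ell$.

Let $\zeta_0(t)$ be the Chebyshev truncation of $\varphi\chi_0$ on $[-T_0,T_0]$ of degree $N_0$. For $k\ge1$, the truncation of $\chi_k$ on $[-T_k,T_k]$ of degree $N_k$ is even, and we write it as $\zeta_k(t^2)$. By (a) with $\varrho=1+\ell_k^{-7}$, the truncation errors are at most $2\ell_k^7e^{-\ell_k^2/2}\le e^{-\ell_k}$. Set
\[
Q_\varphi(u)=\zeta_0(u)\prod_{k=1}^{d-1}\zeta_k(|\nabla^ku|^2).
\]
Its degree is at most $dN_{d-1}$.

\emph{An integrable envelope.} Define
\[
e_k(t)=\begin{cases}2,&0\le t\le2\ell,\\ 2e^{-\ell_k},&2\ell<t\le T_k,\\ 2(2t/T_k)^{N_k},&t>T_k.\end{cases}
\]
Apply (b) to $\zeta_0$ on $[-T_0,T_0]$ and $\pm[2\ell,T_0]$, and to $\zeta_k$ on $[0,T_k^2]$ and $[4\ell^2,T_k^2]$. Then apply (c) in the variable $t$. For all $i\ge0$ and real $t$, this gives
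\begin{equation}\label{eq:env}
|\zeta_0^{(i)}(t)|\le N_0^{2i}e_0(|t|),\qquad|\zeta_k^{(i)}(t^2)|\le N_k^{2i}e_k(|t|)\quad(k\ge1).
\end{equation}
Fix $u$ with $\norm u\le b$, and put $\mathcal E=\prod_{k<d}e_k(R_k)$. We claim that $\norm{\mathcal E}_4\le C$.

If all $R_k\le2\ell$, then $\mathcal E=2^d$. Otherwise let $\Omega_k$ be the event that $k$ is the largest index with $R_k>2\ell$. Here $k<d$, because $R_d\le r_0\le2\ell$. On $\Omega_k$ we have $R_{k+1}\le2\ell$, so \eqref{eq:tail} gives
\[
\PP(\Omega_k,\ R_k>2^iT_k)\le2\exp(-4^i\ell_k^{10}/64),\qquad i\ge0.
\]
When $2^iT_k<R_k\le2^{i+1}T_k$, we have $e_k(R_k)\le2^{1+(i+2)\ell_k^9}$. Summing over $i$ yields
\[
\norm{e_k(R_k)1_{\Omega_k}}_8\le3e^{-\ell_k}.
\]
For the lower levels use $e_j(t)\le2(1+t)^{N_j}$. If $k\ge1$, H\"older's inequality and \eqref{eq:mom} give
\[
\Big\|\prod_{j<k}e_j(R_j)\Big\|_8\le\exp(CN_{k-1}\log N_{k-1})\le e^{\ell_k},
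\]
since $\ell_k=N_{k-1}^{10/9}$. The factors with $j>k$ equal $2$ on $\Omega_k$. Thus $\norm{\mathcal E1_{\Omega_k}}_4\le3\cdot2^d$, which proves the claim.

\emph{Part (i).} If all $R_k\le\ell$, then $|Q_\varphi(u)-\varphi(u)|\le Ce^{-\ell}$. By \eqref{eq:mom}, the complementary event has probability at most $2d\exp(-c\ell^{2/d})$. On that event the error is at most $1+\mathcal E$. H\"older's inequality and the choice of $\ell$ give (i).

\emph{Part (ii).} Put $y_0=\nabla^01\cdot\nabla^0h=h$, and $y_k=2\nabla^ku\cdot\nabla^kh+\nabla^kh\cdot\nabla^kh$ for $1\le k<d$. Taylor's formula and \eqref{eq:env} give
\[
Q_\varphi(u+h)=\sum_{\alpha}\frac{\phi_\alpha}{\alpha!}\prod_{k<d}y_k^{\alpha_k},\qquad|\phi_\alpha|\le N_{d-1}^{2|\alpha|}\mathcal E,
\]
where $\alpha$ is a multi-index of total order $|\alpha|$. Multiply out the products. A term of degree $r\ge1$ in $h$ has $1\le|\alpha|\le r$. It has the form in Proposition \ref{p:prod}, with $r$ arguments equal to $h$ and at most $r$ arguments equal to $u$ or $1$. Its polarization is the average over all ways to assign $U^1,\dots,U^r$ to the places of $h$. The numerical coefficients sum to at most $\sum_\alpha3^{|\alpha|}/\alpha!=e^{3d}$. Hence
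\[
\tn{Q_r(U^1,\dots,U^r)}\le e^{3d}\norm{\mathcal E}_4\big(Cb\,r^dN_{d-1}^2\big)^r\prod_l\tn{U^l}.
\]
Since $Q_r=0$ for $r>dN_{d-1}$, we may take $J=\ell^C$.
\end{proof}

\subsection{Proof of Proposition \ref{p:newton}}
\begin{proof}
Apply Proposition \ref{p:approx} to $\psi$ and to $\varphi$, with radius $2b+1$ and accuracy $\delta^5$, and let $J\ge1$ serve for both. Put $Q=\Pi Q_\psi$. Part (ii), applied to constant maps, bounds the second derivative of $Q$ by $2J^2$. A difference quotient with step $\delta^{5/2}$ then gives, for $\norm u\le2b$,
\[
\norm{Q(u)-\M(u)}\le\delta^2,\qquad\norm{Q'(u)-\M'(u)}_{op}\le CJ^2\delta^{5/2}\le\delta^2.
\]
By Proposition \ref{p:inv}, $\norm{I-Q'(u)/\beta}_{op}\le\vartheta:=1-\kappa/(2\beta)$ on this ball.

\emph{The iteration.} A step of length $N$ replaces $u$ by $u+w_N$, where
\begin{equation}\label{eq:step}
w_0=0,\qquad w_{i+1}=w_i+\beta^{-1}\big(m-Q(u)-Q'(u)w_i\big).
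\end{equation}
This is a polynomial operation on $(u,m)$. Suppose that $m=\M(g)$ and $e=\norm{u-g}\le b$. Then
\[
w_i=\big(I-(I-Q'(u)/\beta)^i\big)Q'(u)^{-1}(m-Q(u)),\qquad\norm{w_i}\le C.
\]
A step of length $1$ is a gradient step, and it leaves an error of at most $\vartheta e+\delta^2/\beta$.

Now choose $N=O(\log(1/\delta))$ with $\vartheta^N\le\delta^2$. Since $\norm{m-Q(u)-Q'(u)(g-u)}\le C(e^2+\delta^2)$, a step of length $N$ leaves an error of at most $C_1(e^2+\delta^2)$, for some $C_1\ge1$. Thus $x=2C_1e$ is replaced by a number at most $\max\{x^2,4C_1^2\delta^2\}$.

Start at $u=0$. A constant number of steps of length $1$ gives $x\le1/2$. A further $\lceil\log_2\log_2\delta^{-2}\rceil$ steps of length $N$ give $e\le C\delta^2$. All iterates stay within distance $b$ of $g$, and the total number of steps is $t=O(\log\log(1/\delta))$.

Let $G(m)$ be the last iterate, and define $F(m)=\E_P[Q_\varphi(G(m))]$. Then $|F(m)-\tau(g)|\le C\delta^2\le\delta$. The $i$th iterate has degree at most $(NJ)^i$ in $m$, so $\deg F\le(NJ)^{t+1}$.

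\emph{The Taylor coefficients.} Run the same iteration with input $m+Ax$, and put $\rho=\norm A_{(4)}$. The iterates become polynomial maps $U(x)$ and $W_i(x)$, whose values at $x=0$ were bounded above. Write $\omega(U)=\tn{U-U(0)}$. If $J\omega(U)\le1/4$, Proposition \ref{p:approx}(ii) gives
\begin{gather*}
\omega(Q(U))\le\sum_{r\ge1}J^r\omega(U)^r\le2J\omega(U),\\
\tn{(Q'(U)-Q'(U(0)))W}\le\sum_{r\ge2}rJ^r\omega(U)^{r-1}\tn W\le4J^2\omega(U)\tn W.
\end{gather*}
The first inequality also holds for $\E_PQ_\varphi$. From \eqref{eq:step},
\[
\omega(W_{i+1})\le\vartheta\,\omega(W_i)+\beta^{-1}\big[\rho+2J\omega(U)+4J^2\omega(U)(C+\omega(W_i))\big].
\]
If $J^2\omega(U)\le c$, the total coefficient of $\omega(W_i)$ is at most $(1+\vartheta)/2$. Then $\omega(W_i)\le CJ^2(\rho+\omega(U))$ for all $i$. So each step multiplies $\rho+\omega(U)$ by at most $CJ^2$.

Choose the constant in the definition of $L$ so that $L\ge(C_2NJ^2)^{t+1}$ for a large constant $C_2$, and take $\rho=1/L$. By induction, the smallness conditions hold at every step, and
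\[
\sum_{k\ge1}\norm{F_k^mA^{\otimes k}}_F=\omega\big(F(m+A\,\cdot)\big)\le1.
\]
The bound for general $A$ follows by homogeneity.
\end{proof}

\subsection{Proof of Proposition \ref{p:var}}
\begin{proof}
For small $\delta$ we have $L\le1/\delta\le n$. Put $m=\M(g)$, and let $\Sigma$ be the covariance of $X_1$. The right side of \eqref{eq:U} is symmetric in $X_1,\dots,X_n$, is affine in each of them, and equals $F(x)$ when all of them equal $x$. By polarization, these properties determine it uniquely. Hence
\[
\hat F=\sum_k\binom nk^{-1}\sum_{i_1<\dots<i_k}F_k^m\big((X_{i_1}-m)\otimes\dots\otimes(X_{i_k}-m)\big).
\]
The summands are orthogonal. Therefore $\E\hat F=F(m)$ and
\begin{equation}\label{eq:var}
\Var[\hat F]=\sum_{k\ge1}\binom nk^{-1}\norm{F_k^m(\Sigma^{1/2})^{\otimes k}}_F^2.
\end{equation}
We have $\norm{\Sigma^{1/2}}_{(4)}^2\le2\sqrt D$, and $\binom nk^{-1}\le(L/n)^k$ for $k\le L$. So the terms with $k\ge3$ sum to at most $\sum_{k\ge3}(2L^3\delta)^k\le\delta^2$.

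For $k=1,2$ we need bounds that do not involve $L$. Fix $h\in V$ with $\norm h=1$, and write $F(m+th)=\sum_ka_kt^k$. Proposition \ref{p:newton} with $A:t\mapsto th$ gives $|a_k|\le L^k$ for $k\ge1$. By Proposition \ref{p:inv} and the inverse function theorem, $f(t)=\tau(\M^{-1}(m+th))$ is defined for $|t|<\kappa$ and satisfies $|f'|,|f''|\le C$. On that interval $\norm{\M^{-1}(m+th)}\le b$, so $|F(m+th)-f(t)|\le\delta$.

At $t=L^{-3}$ we have $\sum_{k\ge3}|a_k|t^k\le2t^2$ and $\delta\le t^2$. Thus
\[
f(\pm t)-f(0)=\pm a_1t+a_2t^2+O(t^2).
\]
Subtracting and adding these two equations gives $|a_1|,|a_2|\le C$. Since $h$ was arbitrary, $\norm{F_1^m}_F^2\le C$ and $\norm{F_2^m}_F^2\le CD$. The first two terms of \eqref{eq:var} are therefore at most $C/n+CD/n^2$. The squared bias is at most $\delta^2=D/n^2$.
\end{proof}

\subsection{Proof of Proposition \ref{p:law}}
\begin{proof}
Let $\pi_j(a,a')=\PP(Z_{j-1}=a,Z_j=a')$ and $\pi_j(a)=\PP(Z_{j-1}=a)\ge\pi_0$, where only $a=0$ is considered when $j=1$. Denote the empirical versions by hats. Put
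\[
\eta_j=\max_{a,a'}|\hat\pi_j(a,a')-\pi_j(a,a')|,\qquad\Delta^2=\sum_j\eta_j^2.
\]
Then $\E\Delta^4\le p\sum_j\E\eta_j^4\le Cp^2/n^2$.

Fix a sample with $\Delta\le c$, so that $\hat P$ uses the empirical frequencies. Define functions of $(Z_{j-1},Z_j)$ by
\[
\xi_j(a,a')=\frac{\hat P_j(a'\mid a)}{P_j(a'\mid a)}-1,\qquad
\xi_j^0(a,a')=\frac{\hat\pi_j(a)}{\pi_j(a)}\,\xi_j(a,a')=\frac{\hat\pi_j(a,a')}{\pi_j(a,a')}-\frac{\hat\pi_j(a)}{\pi_j(a)}.
\]
Both are martingale difference sequences under $P$, with $|\xi_j|\le C\eta_j$ and $|\xi_j-\xi_j^0|\le C\eta_j^2$. The martingale $\Lambda_j=\prod_{i\le j}(1+\xi_i)$ satisfies $\E_P\Lambda_j^2\le e^{C\Delta^2}$, so $\norm{\Lambda_j-1}\le C\Delta$. Since $\Lambda_p=\hat P/P$, the first claim follows.

Next,
\[
\Lambda_p-1-\sum_j\xi_j^0=\sum_j\big[(\Lambda_{j-1}-1)\xi_j+\xi_j-\xi_j^0\big].
\]
The terms on the right are orthogonal, with norms at most $C\Delta\eta_j$. Consequently
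\[
\Big|\E_{\hat P}f-\E_Pf-\sum_j\E_P[f\xi_j^0]\Big|\le C\Delta^2\norm f.
\]
Now $\E_P[f\xi_j^0]$ is the sample mean of $f^{[j]}=\E[f\mid Z_{j-1},Z_j]-\E[f\mid Z_{j-1}]$. By the Markov property, the $f^{[j]}$ are the projections of $f$ onto mutually orthogonal spaces of centered functions. The sample mean of $\sum_jf^{[j]}$ thus has second moment at most $\norm f^2/n$, which proves the second claim.
\end{proof}

\subsection{Proof of Theorem \ref{t:upper}}
\begin{proof}
The loss is bounded, so we may assume that $\sqrt D/n$ is small. The event $\Delta>c$ contributes at most $Cp^2/n^2$ to the risk. Condition on a first half-sample with $\Delta\le c$. For every function $f$,
\begin{equation}\label{eq:close}
|\E_{\hat P}f-\E_Pf|\le C\Delta\norm f.
\end{equation}
Taking $f=h^2$ and using \eqref{eq:mom}, we see that $\E_{\hat P}h^2$ and $\E_Ph^2$ agree within a factor of $2$ for all $h\in V$, provided $c$ is small.

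In the inner product of $\hat P$, the elements $X_i=Y_iK_{\hat P}(\Z_i,\cdot)$ of the second half therefore have covariance at most $2I$. Their mean $m$ satisfies $\ip{m,h}_{\hat P}=\E_P[\psi(g)h]$. By \eqref{eq:close}, it is within $C\Delta$ of $\M_{\hat P}(g)$. Proposition \ref{p:inv} gives $\tilde g\in V$ with $\norm{\tilde g-g}\le C\Delta$ and
\begin{equation}\label{eq:match}
\E_{\hat P}[\psi(\tilde g)h]=\E_P[\psi(g)h]\qquad(h\in V).
\end{equation}
The $L^2(\hat P)$ norm of $\tilde g$ is at most $2B+1=b-1$. By Proposition \ref{p:var}, $\hat F$ estimates $\E_{\hat P}\varphi(\tilde g)$ with conditional mean squared error at most $C(1/n+D/n^2)$.

It remains to compare $\E_{\hat P}\varphi(\tilde g)$ with $\tau(g)$. Using the true law $P$, define the nonrandom functions
\[
w=\M'(g)^{-1}\Pi[\varphi'(g)],\qquad f=\varphi(g)-w\psi(g),\qquad v=\varphi'(g)-w\psi'(g).
\]
Their $L^4$ norms are bounded by \eqref{eq:mom}, and $\E_P[vh]=0$ for all $h\in V$. By \eqref{eq:match} with $h=w$ and Taylor's theorem,
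\begin{align*}
\E_{\hat P}\varphi(\tilde g)-\tau(g)&=\E_{\hat P}[\varphi(\tilde g)-w\psi(\tilde g)]-\E_Pf\\
&=(\E_{\hat P}f-\E_Pf)+\E_{\hat P}[v(\tilde g-g)]+O\big(\E_{\hat P}[(1+|w|)(\tilde g-g)^2]\big).
\end{align*}
Since $\E_P[v(\tilde g-g)]=0$, the last two terms are $O(\Delta^2)$ by \eqref{eq:close} and \eqref{eq:mom}. Proposition \ref{p:law} now bounds the total risk by $C(1/n+D/n^2+p^2/n^2)$. For $d\ge2$ the last term is absorbed. If $P$ is known, Proposition \ref{p:var} applies directly for every $d\ge1$.

For $H^2$, estimate $\E g^2-(\E g)^2$, take the positive part, and substitute in \eqref{eq:H}. For $H_o^2$, note that $\PP(|g|\le2B)\ge3/4$ implies $\E\psi(g)\in[c,1-c]$. Truncate the estimate of $\E\psi(g)$ to this interval and substitute in
\[
H_o^2=\frac{\E\psi(g)^2-(\E\psi(g))^2}{\E\psi(g)\,(1-\E\psi(g))}.
\]
Both substitutions are Lipschitz on the relevant bounded ranges.
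\end{proof}

\subsection{Proof of Theorem \ref{t:minimax}}
\begin{proof}
The upper bound is Theorem \ref{t:upper}. Given $n$ cases, $n$ controls and the prevalence, draw $n$ independent Bernoulli$(\E Y)$ labels, and attach to each an unused individual of that status. This produces an i.i.d.\ population sample, so the upper bound extends to the case-control design.

For the lower bound, fix $P$, and let $V^0$ be the space of centered elements of $V$. The function $\mu=2\psi-1$ is odd. For $\theta\in V^0$ with $\norm\theta\le1$, let $t(\theta)$ be the real number solving $\E\mu(t(\theta)+\theta)=0$. Chebyshev's inequality gives $|t(\theta)|\le C$, and then $\E\mu'(t(\theta)+\theta)\ge c$. Implicit differentiation shows that $t$ is $C$-Lipschitz. Hence
\[
g_\theta=t(\theta)+\theta,\qquad\mu_\theta=\mu(g_\theta)
\]
are odd, $C$-Lipschitz functions of $\theta$ with values in $L^2(P)$.

For $a=\norm\theta$ at most a small constant $a_0$, the function $g_\theta$ satisfies (C2), and the prevalence is $1/2$. Moreover $H^2\ge ca^2$. By Proposition \ref{p:inv}, also $H_o^2=\norm{\mu_\theta}^2\ge4\norm{\M(g_\theta)-\M(0)}^2\ge ca^2$. Both heritabilities vanish at $\theta=0$.

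Under either design, with $n'\in\{n,2n\}$ observations, the likelihood ratio against $\theta=0$ is $\prod_i(1+(2Y_i-1)\mu_\theta(\Z_i))$. We use the second moment method \citep{is}. Let $\theta$ be uniform on the sphere of radius $a$ in $V^0$. For fixed $f$, the function $\ip{\mu_\theta,f}$ is odd and $C\norm f$-Lipschitz in $\theta$. A centered $1$-Lipschitz function on the unit sphere of $\R^k$ is sub-Gaussian with variance proxy $C/k$. Therefore
\begin{equation}\label{eq:sphere}
\E_\theta\exp(\lambda\ip{\mu_\theta,f})\le\exp(C\lambda^2a^2\norm f^2/D)\qquad(\lambda\in\R).
\end{equation}
Let $\theta'$ be an independent copy of $\theta$. Since $\norm{\mu_{\theta'}}\le Ca$, the $\chi^2$ divergence of the mixture from the null satisfies
\[
1+\chi^2=\E(1+\ip{\mu_\theta,\mu_{\theta'}})^{n'}\le\exp(Cn^2a^4/D).
\]
Take $a^2=c\min\{1,\sqrt D/n\}$, so that $\chi^2\le1/4$. Le Cam's two-hypothesis argument gives risk at least $ca^4\ge c'\min\{1,D/n^2\}$.

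For the term $1/n$, let $h\in V^0$ be a function of $Z_1$ alone with $\norm h=1$, so that $|h|\le\pi_0^{-1/2}$. For $a\in[0,a_0]$, the function $\mu_{ah}$ is bounded away from $\pm1$. The Kullback--Leibler divergence between the samples at $a$ and $a'$ is thus at most $Cn(a-a')^2$. Divide $[0,a_0]$ into $\lceil C\sqrt n\rceil$ equal intervals. Across at least one of them, the heritability under consideration changes by $c/\sqrt n$ or more, while the divergence is at most $1/4$. This gives risk at least $c/n$.
\end{proof}

\subsection{Proof of Proposition \ref{p:pred}}
\begin{proof}
Use the prior from the previous proof with $a=a_0$. Center and normalize $\hat f$ in $L^2(P)$, replacing a constant predictor by $0$. The squared correlation is then $\ip{\mu_\theta,\hat f}^2$. Condition on the training genotypes and on any internal randomness, all of which are independent of $\theta$. The predictor is now one of at most $2^n$ fixed functions. By \eqref{eq:sphere} and a union bound, the expected maximum of $\ip{\mu_\theta,f}^2$ over these functions is at most $Cn/D$. Some $\theta$ therefore satisfies the stated bound.
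\end{proof}

\subsection{Proof of Proposition \ref{p:link}}
\begin{proof}
Fix an odd integer $k>\max\{2,2\gamma/(d-\gamma)\}$. Let $w(t)=e^{-t^2}\mathrm{He}_k(\sqrt3\,t)$, where $\mathrm{He}_k$ is the $k$th Hermite polynomial for the standard normal law. Under that law, $w$ is orthogonal to all polynomials of degree below $k$. Also $w$ is odd and $|w'|/\Phi'$ is bounded. Hence $\psi_1=\Phi+\eta w$ has the regularity in (C3) for small $\eta>0$. For $G\sim N(0,1)$, $\Var[\psi_1(G)]$ is a nonconstant quadratic in $\eta$. We choose $\eta$ so that it differs from $\Var[\Phi(G)]$.

The variables $x_j=2\cdot1\{Z_j=1\}-1$ are independent random signs. Let $D_1=\binom pd$, and define the unit vector $\phi(\Z)=D_1^{-1/2}(\prod_{j\in S}x_j)_{|S|=d}$. Take $g=\theta\cdot\phi$ with $\theta$ standard normal. Then $\norm g\to1$ in probability, and $g(z)\sim N(0,1)$ for each $z$. For either link $\psi$, the Gaussian Poincar\'e inequality shows that $\E_P\psi(g)$ and $\E_P\psi(g)^2$ have variance $O(1/D_1)$. So $H_o^2\to4\Var[\psi(G)]$ in probability, and the two limits differ.

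It remains to show that the two mixture laws of the data have total variation distance $o(1)$. Change the link for one individual at a time, and put $G_i=g(\Z_i)$. Changing it for individual $i$ alters only the conditional law of $Y_i$ given the other data. By Jensen's inequality, this change costs at most
\[
\eta\,\E\big|\E[w(G_i)\mid\Z_1,\dots,\Z_n,(G_l)_{l\ne i}]\big|.
\]
Let $\rho_i$ be the length of the projection of $\phi(\Z_i)$ onto the span of the other feature vectors. Given the genotypes, conditioning on $(G_l)_{l\ne i}$ multiplies the $r$th Hermite coefficient of $w$ by $\rho_i^r$. The cost is therefore at most $C_k\E\rho_i^k$.

Given the other genotypes, $\rho_i^2$ is a sum of at most $n$ squares of elements of $V$, each of norm $D_1^{-1/2}$. By \eqref{eq:mom} and the triangle inequality in $L^{k/2}$, $\E\rho_i^k\le C_k(n/D_1)^{k/2}$. The total variation distance is at most $C_kn(n/D_1)^{k/2}$, which tends to $0$ by the choice of $k$.
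\end{proof}

\end{document}
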